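# BALANCED AND LOCAL OPTIMAL TRANSPORT FOR LINEAR FEATURE LEARNING WITH $\tilde O(m^{s/2})$ SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether transporting a sample onto itself can discover features that principal component analysis cannot see, and how many samples this takes. We analyze a balanced entropic plan followed by a linear autoencoder and a vote over batches. Suppose that the data in $R^m$ are an unknown invertible affine image of an isotropic sub-Gaussian vector made of a signal and independent Gaussian noise. Suppose also that every signal direction differs from a Gaussian by a fixed amount in some moment of order at most $s$. For fixed $s$, we prove that $\tilde O(m^{s/2})$ samples recover the signal subspace. The signal may have any dimension and arbitrarily dependent coordinates, and the algorithm is given neither this dimension nor $s$. The exponent matches the sum-of-squares lower bound known for one-dimensional signals. For a fixed sub-Gaussian signal law in standard Gaussian noise, we then make the transport local in the label and the current embedding. This alternating scheme finds a bounded number of features that approximately span the signal, with $s$ replaced by the generative leap exponent.

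## 1 INTRODUCTION

A common way to learn features is to connect similar data points and then fit an encoder that keeps connected points close. Locality preserving projections use a neighborhood graph (He & Niyogi, 2003), and later methods use entropic transport plans (Flamary et al., 2018; Collas et al., 2023). The LUOP model (Anonymous) restricts transport to neighbors or to points with the same label, adds a reconstruction error, and alternates between the plan and the encoder.

The bounds stated for LUOP compare the empirical and expected values of its objective. They leave open whether the encoder finds the informative features. This is doubtful in high dimensions, where the distances that define the plan consist almost entirely of noise.

A standard test for this question is non-Gaussian component analysis (NGCA) (Blanchard et al., 2006). A $d$-dimensional signal is hidden in $R^m$ among Gaussian coordinates, and it may imitate a Gaussian in all moments of order below $s$. For $d=1$, about $m^{s/2}$ samples are believed to be necessary for efficient noise-tolerant algorithms. For general $d$ and dependent signal coordinates, polynomial bounds are known, but to our knowledge none reaches this exponent. We show that optimal transport reaches it. Our contributions are the following.

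- For every sub-Gaussian distribution, we prove a one-sided bound for the transport objective, uniform over directions, with error $\tilde O(\sqrt m/n)$ (Theorem 1).
- Under the sub-Gaussian and moment conditions above, we solve NGCA with $\tilde O(m^{s/2})$ samples for every signal dimension, with unknown mean and covariance (Theorem 2 and Corollary 1).
- For a fixed signal law, labelled or not, we show that locality and alternation attain the generative leap exponent, using at most $d^2$ features (Theorem 3).

## 2 RELATED WORK

For $d=1$, spectral methods solve NGCA with $\tilde O(m^{s/2})$ samples (Mao & Wein, 2021, for $s=4$; Dudeja & Hsu, 2024, for even $s$). Conversely, let a one-dimensional signal match $s-1$ Gaussian moments and satisfy mild regularity conditions. Then sum-of-squares programs of degree $o(\sqrt{\log m/\log\log m})$ fail with $m^{(1-\eta)s/2}$ samples, for any fixed $\eta>0$ (Diakonikolas et al., 2024).

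For general $d$, Tan & Vershynin (2018) find a signal direction, and Goyal & Shetty (2019) find the whole subspace, with polynomially many samples. We use the same kind of sub-Gaussian and moment assumptions. Auddy & Yuan (2023) reach about $m^2$ samples for independent sources with nonzero excess kurtosis.

For labelled Gaussian data, Damian et al. (2025) introduce the generative leap exponent and prove matching upper and low-degree lower bounds for fixed $d$; see also Latourelle-Vigeant & Misiakiewicz (2026). Their concentration theorem requires $n\gtrsim m^{s/2}+md^s$, which is $m^{s+1}$ when $d$ is proportional to $m$. Our Theorems 1 and 2 do not depend on $d$.

Several ingredients come from earlier work. Stein vectors are due to Blanchard et al. (2006). Tan & Vershynin (2018) weight cross-moments by an exponential of the inner product, without marginal constraints. Zero-diagonal doubly stochastic kernels and their scaling factors are studied by Landa et al. (2021) and Landa (2022). Our matrix is an off-diagonal U-statistic up to rescaling, like that of Damian et al. (2025), and it resembles a kernel Stein discrepancy (Liu et al., 2016). Conditioning on directions already found follows Damian et al. (2025) and Diakonikolas et al. (2025).

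## 3 BALANCED AND LOCAL OPTIMAL TRANSPORT FOR FEATURE LEARNING

### 3.1 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The orthogonal projector onto $V$ is $P_V$, and $P_V^\perp=I-P_V$.

A random vector $X\in R^m$, not necessarily centered, is *$K$-sub-Gaussian* if $\|\langle u,X\rangle\|_{L^p}\le K\sqrt p$ for all unit $u$ and all $p\ge1$. A subspace $\Gamma$ is a *noise subspace* if $P_\Gamma X$ is standard Gaussian on $\Gamma$ and independent of $P_\Gamma^\perp X$. The *Stein vectors* of $X$ are

$$\beta_\ell(u)=E\big[X\langle u,X\rangle^\ell-\ell u\langle u,X\rangle^{\ell-1}\big],\qquad |u|=1,\quad \ell\ge0. \tag{1}$$

They are orthogonal to every noise subspace, and they measure how the moments of $X$ depart from Gaussian moments.

### 3.2 PROBLEM FORMULATION

Let $x_1,\dots,x_n$ be independent copies of $X$, and let $q$ be uniform on the pairs $i\ne j$. For $t>0$, define

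$$\hat\pi=\arg\min_\pi\ \sum_{i\ne j}\pi_{ij}|x_i-x_j|^2+\frac2t\,\mathrm{KL}(\pi\|q),\qquad \text{s.t. }\sum_j\pi_{ij}=\sum_j\pi_{ji}=\frac1n. \tag{2}$$

Let $\rho\in(0,1)$ solve $\rho=t(1-\rho^2)$. Given the plan, a linear autoencoder $\theta$ with orthonormal columns minimizes

$$\sum_{i\ne j}\hat\pi_{ij}|\theta^Tx_i-\theta^Tx_j|^2+\frac\lambda n\sum_i|x_i-\theta\theta^Tx_i|^2,\qquad\lambda=\frac{2(1-\rho)^2}{1+\rho^2}. \tag{3}$$

Unlike LUOP, this model enforces both marginals, computes the cost in (2) in the input space, and squares the reconstruction error. Put

$$h(x,y)=(x-\rho y)(y-\rho x)^T+\rho(1-\rho^2)I,\qquad \hat G=\sum_{i\ne j}\hat\pi_{ij}h(x_i,x_j). \tag{4}$$

The plan is symmetric and balanced, so

$$\hat G=(1+\rho^2)\sum_{i\ne j}\hat\pi_{ij}x_ix_j^T-\frac{2\rho}n\sum_ix_ix_i^T+\rho(1-\rho^2)I.$$

For a fixed number of columns, (3) therefore equals a constant minus $\frac2{1+\rho^2}\mathrm{tr}(\theta^T\hat G\theta)$. The leading eigenvectors of $\hat G$ minimize it.

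### 3.3 OPTIMIZATION

Problem (2) is a matrix scaling problem and (3) is an eigenvalue problem, so both can be solved in polynomial time. Some leading eigenvectors may be noise. They change from batch to batch, and a vote removes them.

Throughout, $L=\log n$ and $\varepsilon=\sqrt m\,L^{C_0}/n$, where $C_0$ is a sufficiently large absolute constant.

---
**Algorithm 1** (batch size $n$, accuracy $\delta\in(0,1]$)

1. Set $t=\delta/(\sqrt mL)$ and $B=\lceil L^2/\delta^2\rceil$.
2. For each of $B$ independent batches, solve (2) and form $\hat G$. Let $\Pi_b$ project onto its eigenvectors with eigenvalue above $\varepsilon/\delta^2$.
3. Output the span $\hat U$ of the eigenvectors of $\bar\Pi=\frac1B\sum_b\Pi_b$ with eigenvalue above $1/2$.

---

### 3.4 THEORETICAL ANALYSIS OF THE MODEL

Constants $C,c,m_0$ depend only on $K$ and $s$. We use two assumptions.

*A0: $X$ is $K$-sub-Gaussian, $s\ge2$, and $n\ge m\ge m_0$.*

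*A1: $n\ge m^{s/2}\delta^{-(s+3)}L^{C_0+s}$.*

Let $G=E_\pi h(X,X')$, where $\pi$ is the population version of (2), defined in Appendix A.2.

**Theorem 1.** *Assume A0 and $0<t\le1/(\sqrt mL)$.*

*(a) With probability at least $1-n^{-10}$, we have $\hat G\succeq-\varepsilon I$ and, for all unit $u,v$ and all $0\le\ell<s$,*

$$|\langle v,\beta_\ell(u)\rangle|\le C\,t^{-(s-1)/2}\big(v^T\hat Gv+\varepsilon\big)^{1/2}+Ct\sqrt m. \tag{5}$$

*(b) For each fixed unit $v$, with probability at least $1-n^{-10}$, we have $v^T\hat Gv\le2v^TGv+\varepsilon$. If $v$ lies in a noise subspace, then $v^TGv=0$.*

Part (a) says that every direction the encoder discards is nearly Gaussian up to order $s$. Its proof does not bound $\|\hat G-G\|$, because sampling creates spikes of size about $m/n$, which is too large. The outer product of the sample mean is one such spike, and a dependent signal can create many more. Instead we collect all the spikes in a positive semidefinite kernel, which can be dropped from a lower bound.

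**Theorem 2.** *Assume A0 and A1, and let $\Gamma$ be a noise subspace. With probability at least $1-n^{-8}$, the output of Algorithm 1 satisfies*

$$\|P_{\hat U}P_\Gamma\|\le C\delta,\qquad\max_{\ell<s}\ \sup_{|u|=1}|P_{\hat U}^\perp\beta_\ell(u)|\le C\delta. \tag{6}$$

When the mean and covariance are unknown, we compute a sample covariance $\hat\Sigma$ from $n$ extra points. We center each batch by the mean of its own $n$ extra points, and then multiply it by $\hat\Sigma^{-1/2}$.

**Corollary 1.** *Let $X$ have mean zero, identity covariance and a noise subspace $\Gamma$, and put $U=\Gamma^\perp$. Suppose that for every unit $v\in U$, some moment of $\langle v,X\rangle$ of order at most $s$ differs from the standard Gaussian moment by at least $\Delta\in(0,1]$. Assume A0, A1 and $\delta\le c\Delta$. Run the algorithm on copies of $\Lambda X+\mu$, where $\mu$ and the invertible matrix $\Lambda$ are unknown. With probability at least $1-n^{-7}$, we have $\dim\hat U=\dim U$ and, for some orthogonal matrix $O$,*

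$$\|P_{\hat U}\hat\Sigma^{-1/2}\Lambda-OP_U\|\le C\delta.$$

Thus the learned encoder returns the signal up to a rotation. For fixed $s,K,\Delta,\delta$, it uses $\tilde O(m^{s/2})$ samples in total, whatever the dimension of $U$.

### 3.5 EXTENSIONS TO LOCAL TRANSPORT AND LABELLED DATA

Fix the law of a pair $(\xi,Y)$, where $\xi\in R^d$ is sub-Gaussian and $Y\in R$ is a label, possibly constant. Identify $R^d$ with an unknown subspace $U\subset R^m$. Let $X$ be the sum of $\xi$ and an independent standard Gaussian vector on $U^\perp$.

We say that the law has *leap at most $s$* if the following holds for every subspace $S\subsetneq U$. With positive probability, the conditional law of $P_S^\perp\xi$ given $(Y,P_S\xi)$ differs from the standard Gaussian on $U\cap S^\perp$ in some moment of order at most $s$. For Gaussian $\xi$, this holds when $s$ is the generative leap exponent (Appendix A.6).

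Following the idea of LUOP, we now allow transport only between points whose labels and current features are close.

---
**Algorithm 2** (mesh $\omega$, cell mass $\kappa$, and $n,\delta,B$ as above)

1. Set $V_0=\{0\}$.
2. For $\tau=1,\dots,d$:
   - Let $\theta$ be an orthonormal basis of $V_{\tau-1}$. Draw $\lceil nB/\kappa\rceil$ fresh points, and group them by the cell containing $(Y,\theta^TX)$ in a cubic grid of mesh $\omega$.
   - In each cell $c$ with at least $nB$ points, run Algorithm 1 on the first $nB$ of them to obtain $\hat U_c$.
   - Let $V_\tau$ be spanned by the eigenvectors of $P_{V_{\tau-1}}+\sum_cP_{\hat U_c}$ with eigenvalue above $\delta$.
3. Output $V_d$.

---

**Theorem 3.** *Let the law of $(\xi,Y)$ have leap at most $s$, where $s\ge2$, and let $\eta>0$. There are $\omega,\kappa,\delta>0$, depending only on this law, $s$ and $\eta$, such that under A1, with probability tending to one as $m\to\infty$,*

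$$\dim V_d\le d^2,\qquad\|P_{V_d}^\perp P_U\|\le\eta.$$

The total sample size is again $\tilde O(m^{s/2})$. For Gaussian $\xi$, the exponent matches the low-degree lower bound of Damian et al. (2025). Theorem 3 also covers non-Gaussian and unlabelled signals.

## 4 CONCLUSIONS AND FURTHER WORK

Balanced self-transport with a linear autoencoder recovers sub-Gaussian, moment-identifiable signals of any dimension. Its sample exponent is the one conjectured to be best for efficient algorithms already in dimension one. The lower bounds behind this conjecture hold only for restricted classes of algorithms. We have not optimized the powers of $L$ and $\delta$. Unbalanced plans, nonlinear encoders and a version of Theorem 3 for growing $d$ are not treated here.

# A APPENDIX

## A.1 NOTATIONS AND STANDARD INEQUALITIES

Let $P$ be the law of $X$. In probabilistic estimates, $x$ and $y$ are independent with law $P$. The symbol $E_y$ integrates over $y$, and $\hat E$ averages over $x_1,\dots,x_n$. For random matrices, $\|\cdot\|_{L^p}$ is the $L^p$ norm of the operator norm.

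We write $\zeta\prec a$ if $\|\zeta\|_{L^{qL}}\le C_{K,q}L^{C_1}a$ for every fixed $q\ge1$ and all $m\ge m_0(K,q)$, with an absolute exponent $C_1$. This relation is preserved by sums, products, conditional expectations and maxima over $n^2$ indices. By Markov's inequality, it gives $|\zeta|\le L^{C_1+1}a$ with probability at least $1-n^{-12}$. Every exponent in a factor $L^C$ below is absolute.

**Lemma 1.** *Let $p=qL$, and let $A_1,\dots,A_n$ be independent random matrices with at most $n^2$ rows and columns. Put $R_p=\|\max_i\|A_i\|\|_{L^p}$.*

*(a) $\|\sum(A_i-EA_i)\|_{L^p}\le C_qL\big(\|\sum EA_iA_i^T\|^{1/2}+\|\sum EA_i^TA_i\|^{1/2}+R_p\big)$.*

*(b) If $A_i\succeq0$, then $\|\sum A_i\|_{L^p}\le C_qL(\|\sum EA_i\|+R_p)$. This also holds for operators of rank at most $n$ on a Hilbert space.*

*(c) Let $F$ be a scalar or $m\times m$ kernel, and put $F^\circ=F-E_xF-E_yF+EF$. Let $F_{ij}=F(x_i,y_j)1_{i\ne j}$, where $(y_j)$ is an independent sample. Then $\|\sum_{i\ne j}F^\circ(x_i,x_j)\|_{L^p}\le C_qL\|\max_aN_a\|_{L^p}$, where*

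$$N_1=\Big\|\sum F_{ij}F_{ij}^T\Big\|^{1/2},\quad N_2=\Big\|\sum F_{ij}^TF_{ij}\Big\|^{1/2},\quad N_3=\|[F_{ij}]_{i,j}\|,\quad N_4=\|[F_{ij}]_{j,i}\|.$$

Here $N_3$ and $N_4$ are norms of block matrices. Parts (a) and (b) are the matrix Rosenthal inequalities (Chen et al., 2012, Theorem A.1). The proof of (b) uses the dimension only through Khintchine's inequality conditional on the $A_i$, whose ranges span at most $n^2$ dimensions. This gives the Hilbert space case. Part (c) combines decoupling (de la Peña, 1992), symmetrization in each sample, and the iterated noncommutative Khintchine inequality (Haagerup & Pisier, 1993).

Put $W_x=(I+xx^T)^{1/2}$. We have $|x|\prec\sqrt m$ and $\rho|x|\prec1$, and Lemma 1(b) gives $\|\hat EW_x^2\|\prec1$.

## A.2 THE POPULATION PLAN

The entropic plan between $P$ and itself is $\pi=k\cdot(P\otimes P)$, where

$$k(x,y)=e^{t\langle x,y\rangle-\phi(x)-\phi(y)},\qquad\phi(x)=\log E_ye^{t\langle x,y\rangle-\phi(y)},\qquad\phi\in L^1(P). \tag{7}$$

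Integrable potentials exist and are unique up to a constant because the cost is integrable (Nutz, 2022). By symmetry they can be taken equal. The second equation defines $\phi$ on all of $R^m$.

**Lemma 2.** *We have $k\prec1$, $1/k\prec1$ and $\|k-1\|_{L^2}\le Ct\sqrt m$. The function $\phi$ is smooth and convex, with at most quadratic growth.*

*Proof.* The plan commutes with translations, so assume $EX=0$. Let $N$ be standard Gaussian. For $0\le a\le c$,
$$Ee^{a|x|^2}=Ee^{\sqrt{2a}\langle N,x\rangle}\le Ee^{Ca|N|^2}\le e^{C'am}.$$
Hence $Ee^{a\langle x,y\rangle}\le e^{Ca^2m}$ for $|a|\le c$. Jensen's inequality gives
$$2E\phi=E_\pi\log\big(e^{t\langle X,X'\rangle}/k\big)\le\log Ee^{t\langle x,y\rangle}\le Ct^2m.$$
Jensen's inequality in (7) gives $\phi\ge-E\phi$. Inserting this into (7), we obtain
$$-Ct^2m\le\phi(x)\le Ct^2(m+|x|^2).$$
As a finite log-Laplace transform, $\phi$ is smooth and convex. Hölder's inequality now gives $\|k^{\pm1}\|_{L^p}\le e^{Cpt^2m}$ for $1\le p\le c/t$, a range that includes $p=qL$. Finally, $\|k-1\|_{L^2}^2=\|k\|_{L^2}^2-1\le Ct^2m$. ∎

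Let $(X,X')\sim\pi$ and $Z=\sqrt t(X+X')+N$, where $N$ is an independent standard Gaussian with law $\gamma$. With respect to $P\otimes P\otimes\gamma$, the triple $(X,X',Z)$ has density $f(x,z)f(y,z)$, where
$$f(x,z)=\exp\big(\sqrt t\langle z,x\rangle-t|x|^2/2-\phi(x)\big).$$
So $X$ and $X'$ are conditionally independent and identically distributed given $Z$. Define
$$S(x,z)=(1+\rho)x-\rho t^{-1/2}z,\qquad R(Z)=E[S(X,Z)\mid Z].$$
Note that $S(X,Z)=X-\rho X'-\rho t^{-1/2}N$.

Let $\mathcal H$ be the $L^2$ space of the law of $Z$. Define $\Phi(x):\mathcal H\to R^m$ by $\Phi(x)\varphi=E[S(x,Z)\varphi(Z)\mid X=x]$. With $\bar f(z)=E_xf(x,z)$, the law of $Z$ is $\bar f^2\gamma$, and its conditional law is $f(x,\cdot)\bar f\gamma$. Since $\rho^2/t=\rho(1-\rho^2)$,

$$\Phi(x)\Phi(y)^*=\int S(x,z)S(y,z)^Tf(x,z)f(y,z)\,d\gamma(z)=k(x,y)h(x,y)=:H(x,y). \tag{8}$$

With $\bar\Phi=E\Phi(x)$, it follows that $G=\bar\Phi\bar\Phi^*=ERR^T$. The function $\|\Phi(x)\|^2=\|H(x,x)\|$ is integrable because $t\le c$. Hence $\mathcal T=E\Phi(x)^*\Phi(x)$ is a bounded operator.

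We will need two bounds:

$$\|W_x^{-1}H(x,y)W_y^{-1}\|\prec1,\qquad\|E_yH(x,y)\|\prec\sqrt m. \tag{9}$$

The first follows from $\|W_x^{-1}hW_y^{-1}\|\le(1+\rho|y|)(1+\rho|x|)+1$. For the second, take unit $a,b$. Cauchy–Schwarz gives $|E_ya^THb|\le C(E_yk^2)^{1/2}(1+|x|)(1+\rho|x|)$.

**Lemma 3.** *Suppose that $X=\xi+\zeta b$, where $\zeta\sim N(0,1)$ is independent of the vector $\xi$. Suppose also that $\zeta=\langle a,X\rangle+c_0$ almost surely, with $a,b,c_0$ deterministic. Then $a^TGa\le C(t|a-b|^2+c_0^2)$.*

*Proof.* A subscript denotes an inner product, so that $R_a=\langle a,R\rangle$. Put $e(X)=E[R(Z)\mid X]$. By conditional independence,
$$e(X)=E[S(X',Z)\mid X]=E[X'\mid X]-\rho X.$$
Thus (7) gives $\nabla\phi(x)=t(\rho x+e(x))$.

By Lemma 2, $f(\cdot,z)$ and its gradient are bounded. Gaussian integration by parts gives $E[\zeta f(X,z)]=E[\partial_bf(X,z)]$, that is,
$$E[X_a\mid Z]+c_0=\sqrt tZ_b-t(1+\rho)E[X_b\mid Z]-tE[e_b(X)\mid Z].$$
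Substituting $(1+\rho)E[X\mid Z]=R+\rho t^{-1/2}Z$, we obtain
$$R_a=\rho t^{-1/2}Z_{b-a}-(1+\rho)c_0-t(1+\rho)\big(R_b+E[e_b(X)\mid Z]\big).$$
Conditional expectations contract $L^2$, so
$$\|R_a\|_{L^2}\le C\sqrt t|a-b|+2|c_0|+4t\|R_b\|_{L^2}.$$
Also $\|R_b\|_{L^2}\le\|R_a\|_{L^2}+C|a-b|$ and $4t\le1/2$. The claim follows from $a^TGa=\|R_a\|_{L^2}^2$. ∎

## A.3 THE EMPIRICAL PLAN

**Lemma 4.** *With probability at least $1-n^{-11}$,*
$$\hat\pi_{ij}=\frac{(1+\alpha_i)(1+\alpha_j)}{n(n-1)}k(x_i,x_j)\quad(i\ne j),\qquad\max_i|\alpha_i|\le L^Cn^{-1/2}.$$

*Proof.* The minimizer of (2) is unique, symmetric and positive off the diagonal. By Lagrange's conditions it has the stated form, with $u_i=1+\alpha_i>0$ and
$$u_i\frac1{n-1}\sum_{j\ne i}k(x_i,x_j)u_j=1.$$
Let $r_i=\frac1{n-1}\sum_{j\ne i}k(x_i,x_j)$. By Lemmas 1(a) and 2, with the stated probability all $|r_i-1|\le\sigma:=L^Cn^{-1/2}$ and all $k(x_i,x_j)\ge2\eta:=L^{-C}$.

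Let $a=u_i$ and $b=u_{i'}$ be the largest and smallest factors, with $i\ne i'$. Let $\bar u$ be the mean of the others. Rows $i$ and $i'$ give
$$r_iab+\eta a(\bar u-b)\le1\le r_{i'}ab-\eta b(a-\bar u).$$
Hence $ab=1+O(\sigma)$, and
$$\bar u(a-b)=a(\bar u-b)+b(a-\bar u)\le4\sigma/\eta.$$
Both middle terms are nonnegative, so $\bar u^2\ge b\bar u\ge ab-4\sigma/\eta\ge1/4$. Therefore $a-b\le8\sigma/\eta$. Together with $ab=1+O(\sigma)$, this proves the claim. ∎

## A.4 THE PROOF OF THEOREM 1

Put $\varepsilon_0=\sqrt m/n$ and $Q=(I+\mathcal T/\sqrt m)^{-1}$. Split $H=F+D$, where
$$F(x,y)=\Phi(x)Q\Phi(y)^*,\qquad D(x,y)=\Phi(x)(I-Q)\Phi(y)^*.$$
Let $G_0=EF=\bar\Phi Q\bar\Phi^*$ and $M=(G_0+\varepsilon_0I)^{1/2}$. Steps 1–4 show that, with probability at least $1-n^{-10}$,

$$\hat G\succeq\tfrac12G_0-\varepsilon I. \tag{10}$$

Step 5 shows that $G_0$ still detects the Stein vectors.

**Step 1: dropping $D$.** By (9),
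$$\Phi(x)\mathcal T\Phi(x)^*=E_yHH^T\preceq m\chi(x)W_x^2$$
for a scalar $\chi(x)\prec1$. Since $0\preceq I-Q\preceq\mathcal T/\sqrt m$ and $Q\mathcal TQ\preceq\mathcal T$, we get

$$D(x,x)\preceq\sqrt m\,\chi(x)W_x^2,\qquad E_yFF^T\preceq m\chi(x)W_x^2. \tag{11}$$

By Cauchy–Schwarz, $\|W_x^{-1}D(x,y)W_y^{-1}\|\le\sqrt{m\chi(x)\chi(y)}$. Hence

$$\tilde F:=W_x^{-1}F(x,y)W_y^{-1}\quad\text{satisfies}\quad\|\tilde F\|\prec\sqrt m. \tag{12}$$

The kernel $D$ is positive semidefinite. On the event of Lemma 4, it follows that
$$\sum_{i\ne j}u_iu_jD(x_i,x_j)\succeq-\sum_iu_i^2D(x_i,x_i)\succeq-4\sqrt m\max_i\chi(x_i)\sum_iW_{x_i}^2.$$
So the contribution of $D$ to $\hat G$ is at least $-L^C\varepsilon_0I$.

**Step 2: the linear part of $F$.** Write $E_yF(x,y)=A(x)M$, where $A(x)=\Phi(x)J$ and $J=Q\bar\Phi^*M^{-1}$. We have
$$J^*J+J^*\mathcal TJ/\sqrt m=J^*Q^{-1}J=M^{-1}G_0M^{-1}\preceq I.$$
Thus $\|J\|\le1$ and $EA^TA\preceq\sqrt mI$.

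For a unit $v$, let $\mathcal T_v=E\Phi(x)^*vv^T\Phi(x)$. By (9), $\|\mathcal T_v\|_{HS}^2=E(v^THv)^2\prec1$. Since $J$ has rank at most $m$,
$$v^TE[AA^T]v=\mathrm{tr}(JJ^*\mathcal T_v)\le\sqrt m\,\|\mathcal T_v\|_{HS}\prec\sqrt m.$$

The identity $Q=I-\mathcal TQ/\sqrt m$ gives
$$A(x)=E_y[H(x,y)]M^{-1}-m^{-1/2}E_y[H(x,y)A(y)].$$
By (9) and Cauchy–Schwarz,
$$\|A(x)\|\prec\sqrt{m/\varepsilon_0}+m^{-1/2}\cdot m\cdot m^{1/4}\le2m^{1/4}\sqrt n.$$
Lemma 1(a,b) now yields

$$\|\hat EA-EA\|\prec\sqrt{\varepsilon_0},\qquad\|\hat EA^TA\|\prec\sqrt m. \tag{13}$$

**Step 3: the degenerate part of $F$.** We show that each $N_a$ in Lemma 1(c) is $\prec n\sqrt m$. By (12), $\|F(x,y)\|\prec m^{3/2}\le n\sqrt m$. We may therefore restore the blocks $F(x_i,y_i)$.

Apply Lemma 1(b) conditionally on $x_i$, using (11) and (12):

$$\Big\|\sum_jW_{x_i}^{-1}F_{ij}F_{ij}^TW_{x_i}^{-1}\Big\|\prec nm+m^2\le2nm. \tag{14}$$

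Hence $N_1^2\prec n^2m$, because $\|\sum_iW_{x_i}^2\|\prec n$. The same holds for $N_2$, since $F(x,y)^T=F(y,x)$.

For $N_4$, take vectors with $\sum|a_j|^2=\sum|b_i|^2=1$. Then
$$\sum_{i,j}a_j^TF_{ij}b_i\le\max\|\tilde F_{ij}\|\sum_{i,j}|W_{x_i}a_j||W_{y_j}b_i|\le\max\|\tilde F_{ij}\|\,\Big\|\sum W_{x_i}^2\Big\|^{1/2}\Big\|\sum W_{y_j}^2\Big\|^{1/2}.$$
The right side is $\prec n\sqrt m$.

For $N_3$, let $r(x)=[F(x,y_1),\dots,F(x,y_n)]$, so that $N_3^2=\|\sum_ir(x_i)^Tr(x_i)\|$. By (14), $\|r(x_i)\|^2\prec nm^2$. Define $K_j:R^m\to L^2(P;R^m)$ by $K_jb=F(\cdot,y_j)b$. Then $E_xr^Tr=[K_j^*K_{j'}]_{j,j'}$, which has the same norm as $\sum_jK_jK_j^*$.

The integral operator $\mathcal F$ with kernel $F$ has norm $\|Q^{1/2}\mathcal TQ^{1/2}\|\le\sqrt m$, and $EK_jK_j^*=\mathcal F\mathcal F^*$. By (11), $\|K_j\|^2\prec m^2$. Lemma 1(b) gives $\|\sum_jK_jK_j^*\|\prec nm$. A second application, conditional on $(y_j)$, gives $N_3^2\prec n^2m+nm^2\le2n^2m$. Therefore

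$$\Big\|\frac1{n(n-1)}\sum_{i\ne j}F^\circ(x_i,x_j)\Big\|\prec\varepsilon_0. \tag{15}$$

**Step 4: the scaling factors.** Write
$$\bar F_i:=\frac1{n-1}\sum_{j\ne i}F(x_i,x_j)=A(x_i)M+W_{x_i}\Xi_i.$$
Given $x_i$, the matrix $\Xi_i$ is a centered average of copies of $\tilde F(x_i,y)W_y$. These have norm $\prec m$. One variance matrix has norm $\prec m$ by (11). The other has norm at most
$$\sup_{|v|=1}E_y\big[\|\tilde F\|^2(1+\langle v,y\rangle^2)\big]\le C\big(E_y\|\tilde F\|^4\big)^{1/2}\prec m.$$
So $\|\Xi_i\|\prec\sqrt{m/n}$ by Lemma 1(a).

Now expand $(1+\alpha_i)(1+\alpha_j)$ in the contribution of $F$ to $v^T\hat Gv$. The following bounds hold simultaneously for all unit $v$.

- By Hoeffding's decomposition, the term without $\alpha$ is $v^TG_0v+2v^T(\hat EA-EA)Mv$ plus the quadratic form of the matrix in (15). It is at least $v^TG_0v-L^C(\sqrt{\varepsilon_0}|Mv|+\varepsilon_0)$.
- The linear term is $\frac2n\sum_i\alpha_iv^T\bar F_iv$. Its absolute value is at most
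$$2\max_i|\alpha_i|\Big(\|\hat EA^TA\|^{1/2}|Mv|+\|\hat EW_x^2\|^{1/2}\max_i\|\Xi_i\|\Big)\le L^C(\sqrt{\varepsilon_0}|Mv|+\varepsilon_0).$$
- The quadratic term has absolute value at most $\max_i\alpha_i^2\cdot\max_{i\ne j}\|\tilde F(x_i,x_j)\|\cdot\|\hat EW_x^2\|\le L^C\varepsilon_0$.

Since $|Mv|^2=v^TG_0v+\varepsilon_0$, these bounds, Step 1 and the inequality $ab\le a^2/2+b^2/2$ prove (10).

**Step 5: the Stein vectors.** Fix unit $u,v$ and $\ell<s$. Let $\varphi(z)=He_\ell(\langle u,z\rangle)$, where $He_\ell$ is the monic Hermite polynomial. Put $\sigma=\langle u,X+X'\rangle$. For a scalar standard Gaussian $\zeta$, we have $E\,He_\ell(a+\zeta)=a^\ell$ and $E\,\zeta He_\ell(a+\zeta)=\ell a^{\ell-1}$. Hence
$$E[S(X,Z)\varphi(Z)\mid X,X']=t^{\ell/2}\psi,\qquad\psi=(X-\rho X')\sigma^\ell-(1-\rho^2)\ell u\sigma^{\ell-1}.$$
Sub-Gaussianity gives $\|\varphi\|_{\mathcal H}\le C$ and $\langle\varphi,\mathcal T\varphi\rangle\le t^\ell E_\pi|\psi|^2\le Cmt^\ell$. By Cauchy–Schwarz,
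$$t^\ell\langle v,E_\pi\psi\rangle^2=(v^T\bar\Phi\varphi)^2\le v^TG_0v\,\langle\varphi,Q^{-1}\varphi\rangle\le C(1+\sqrt m\,t^\ell)\,v^TG_0v.$$
Since $\sqrt m\le1/t$ and $s\ge2$, this gives $\langle v,E_\pi\psi\rangle^2\le Ct^{-(s-1)}v^TG_0v$.

Replace $\pi$ by $P\otimes P$, and $\rho$ by $0$ in $\psi$. By Lemma 2, this changes $\langle v,E_\pi\psi\rangle$ by at most $Ct\sqrt m$. The binomial theorem then gives
$$\langle v,E_\pi\psi\rangle=\sum_{j=0}^\ell\binom\ell j\langle v,\beta_j(u)\rangle\,E\langle u,X\rangle^{\ell-j}+O(t\sqrt m).$$
This system is triangular, with unit diagonal and bounded coefficients. Induction on $\ell$, together with (10), proves part (a).

**Step 6: part (b).** For fixed $v$, the scalar kernel $g=v^THv$ is positive semidefinite and satisfies $g\prec1$. Let $\mathcal G$ be its integral operator, $g_1=\mathcal G1$ and $\bar g=Eg=v^TGv$. Then
$$Eg_1^2\le\|\mathcal G\|\langle1,\mathcal G1\rangle\prec\bar g.$$
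Lemma 1 gives
$$|\hat Eg_1-\bar g|\prec\sqrt{\bar g/n}+1/n,\qquad\hat Eg_1^2\prec\bar g+1/n.$$
It also bounds the normalized degenerate part by $\prec1/n$, and the deviation of each row mean from $g_1(x_i)$ by $\prec n^{-1/2}$. Expanding as in Step 4,
$$v^T\hat Gv\le\bar g+L^C\big(\sqrt{\bar g/n}+1/n\big)\le2\bar g+\varepsilon.$$
The last claim is Lemma 3 with $a=b=v$ and $c_0=0$. ∎

## A.5 THE PROOFS OF THEOREM 2 AND COROLLARY 1

**Theorem 2.** Assumption A1 gives $\varepsilon\le\delta^4t^{s-1}$ and $B\le n$. So Theorem 1(a) holds in all batches with probability at least $1-n^{-9}$.

A unit vector $v\in\ker\Pi_b$ satisfies $v^T\hat Gv\le\varepsilon/\delta^2$. Thus (5) gives $|(I-\Pi_b)\beta_\ell(u)|\le C\delta$ for every $b$. Since $P_{\hat U}^\perp\preceq2(I-\bar\Pi)$, the second bound in (6) follows.

When $\hat G\succeq-\varepsilon I$, we have $\Pi_b\preceq\delta^2(\hat G+\varepsilon I)/\varepsilon$. For a unit $v\in\Gamma$, Theorem 1(b) therefore gives
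$$Ev^T\Pi_bv\le2\delta^2+2n^{-10}\le3\delta^2.$$
For independent matrices $0\preceq A_b\preceq I_m$, the matrix Chernoff bound (Tropp, 2012) states that $\Pr(\|\sum A_b\|\ge r)\le m2^{-r}$ whenever $r\ge2e\|\sum EA_b\|$. Apply it to $A_b=P_\Gamma\Pi_bP_\Gamma$ with $r=17\delta^2B\ge L^2$. Outside an event of probability $m2^{-L^2}$, we get $\|P_\Gamma\bar\Pi P_\Gamma\|\le17\delta^2$. Since $P_{\hat U}\preceq2\bar\Pi$, the first bound in (6) follows. ∎

**Corollary 1.** Let $\hat\Sigma_X$ be the sample covariance of the unobserved copies of $X$. Then $\hat\Sigma^{-1/2}\Lambda=OT$, with $O$ orthogonal and $T=\hat\Sigma_X^{-1/2}$. The standard sub-Gaussian covariance bound gives
$$\|T-I\|\le\omega_0:=C\sqrt{mL/n}\le C\delta$$
with probability at least $1-n^{-10}$. Condition on $\hat\Sigma$. The algorithm commutes with rotations, so we may take $O=I$.

Given its centering vector $\bar x$, a batch has the law of $T(X-\bar x)$. With probability at least $1-n^{-10}$, we have $|\bar x|\le\omega_0$. This law is then $C$-sub-Gaussian. By Hölder's inequality, its Stein vectors differ from those of $X$ by at most $C\omega_0$.

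Fix a unit $v\in\Gamma$. Apply Lemma 3 to the batch law with $a=T^{-1}v$, $b=Tv$ and $c_0=\langle v,\bar x\rangle$. With probability at least $1-n^{-10}$, we have $c_0^2\le CL/n$, and so
$$a^TGa\le C(t\omega_0^2+L/n)\le\varepsilon.$$
Theorem 1 and $|a-v|\le C\delta$ now give $Ev^T\Pi_bv\le C\delta^2$. The $\Pi_b$ are independent given $\hat\Sigma$. Hence the proof of Theorem 2 yields (6) for the Stein vectors of $X$.

The first bound in (6) implies $\dim\hat U\le\dim U$. If the inequality were strict, some unit $v\in U$ would be orthogonal to $\hat U$. The moments $\mu_j$ of $\langle v,X\rangle$ would then satisfy
$$|\mu_{\ell+1}-\ell\mu_{\ell-1}|=|\langle v,\beta_\ell(v)\rangle|\le C\delta\qquad(\ell<s).$$
By induction they would all be within $C\delta<\Delta$ of the Gaussian moments up to order $s$, a contradiction. So the dimensions agree, and $\|P_{\hat U}-P_U\|=\|P_{\hat U}P_\Gamma\|\le C\delta$. Combining this with $\|T-I\|\le C\delta$ finishes the proof. ∎

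## A.6 THE PROOF OF THEOREM 3

In this section $C$ depends only on $s$ and the law of $(\xi,Y)$, while $C_\kappa$ may also depend on $\kappa$. Put $\Psi_{\ell,u}(x)=x\langle u,x\rangle^\ell-\ell u\langle u,x\rangle^{\ell-1}$.

**A chain of subspaces.** Let $S\subsetneq U$. There are a bounded Lipschitz function $a$, a unit $u\in U\cap S^\perp$ and $\ell<s$ such that
$$\beta=E[a(Y,P_SX)\Psi_{\ell,u}(X)]\quad\text{satisfies}\quad\langle u,\beta\rangle\ne0.$$
Otherwise, the conditional moments of $\langle u,\xi\rangle$ would obey the Gaussian recursion up to order $s$, almost surely, for a countable dense set of such $u$. This contradicts the leap assumption.

The vector $\beta$ lies in $U\setminus S$. We obtain a chain $\{0\}=S_0\subset\dots\subset S_d=U$ with $S_\tau=S_{\tau-1}+R\beta^{(\tau)}$, which depends only on the law. Let $e_\tau=\|P_{V_\tau}^\perp P_{S_\tau}\|$, so that $e_0=0$.

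**The cells.** In round $\tau$, condition on $V=V_{\tau-1}$, and assume $\dim V\le(\tau-1)d$. The laws of $(Y,\theta^TX)$ are tight, uniformly in $\theta$ and $m$. Given $\omega$, we can therefore choose $\kappa$ so that the cells of probability $p_c<2\kappa$ have total probability at most $\omega^2$.

Sum Chebyshev's inequality over the cells. With probability $1-o(1)$, every cell with $p_c\ge2\kappa$ is used, and every used cell has $p_c\ge\kappa/2$.

Given the cell assignments, the points of a used cell are independent copies of a $C_\kappa$-sub-Gaussian vector with noise subspace $(U+V)^\perp$. So (6) holds in all used cells, of which there are at most $2/\kappa$, with probability $1-o(1)$.

**The dimension.** On $(U+V)^\perp$, the quadratic form of $P_V+\sum_cP_{\hat U_c}$ is at most $C_\kappa\delta^2$. This is at most $\delta$ for small $\delta$. Hence $\dim V_\tau\le\dim(U+V)\le\tau d$.

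**The error.** Let $v\perp V_\tau$ be a unit vector. Then $|P_Vv|\le\sqrt\delta$ and $|P_{\hat U_c}v|\le\sqrt\delta$. The first inequality gives
$$|P_{S_{\tau-1}}v|\le e_{\tau-1}+\sqrt\delta.$$
The second, with (6), gives $|\langle v,\beta^c_\ell(u)\rangle|\le C_\kappa\sqrt\delta$ for the Stein vectors of each used cell.

Let $a,u,\ell$ define $\beta^{(\tau)}$, and write $S=S_{\tau-1}$. We modify $a(Y,P_SX)$ in three steps.

1. Replace $P_SX$ by $P_SP_VX$. The $L^2$ error is at most $Ce_{\tau-1}$.
2. Replace the result by a constant $a_c$ on each cell. The error is at most $C\omega$.
3. Set $a_c=0$ on unused cells. The $L^2$ error is at most $C\omega$.

Since $\|\langle v,\Psi_{\ell,u}(X)\rangle\|_{L^2}\le C$, we get
$$|\langle v,\beta^{(\tau)}\rangle|\le C(e_{\tau-1}+\omega)+\sum_c|a_c|\,p_c\,|\langle v,\beta^c_\ell(u)\rangle|\le C(e_{\tau-1}+\omega)+C_\kappa\sqrt\delta.$$
The distance from $\beta^{(\tau)}$ to $S_{\tau-1}$ is a positive constant. Therefore
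$$e_\tau\le C(e_{\tau-1}+\omega)+C_\kappa\sqrt\delta.$$
After $d$ rounds, $e_d\le C\omega+C_\kappa\sqrt\delta$. Choosing $\omega$, then $\kappa$, then $\delta$ makes this at most $\eta$. ∎

**Relation to the generative leap.** For Gaussian $\xi$, Damian et al. (2025) build a chain $(S_i')$ from $\{0\}$ to $U$. They let $k_{i+1}$ be the first positive order at which the Hermite tensor of $P_{S_i'}^\perp\xi$ has a nonzero conditional mean given $(Y,P_{S_i'}\xi)$. They obtain $S_{i+1}'$ by adding the span of these means, and they set $k^*=\max_ik_i$.

Given $S\subsetneq U$, take the largest $i$ with $S_i'\subseteq S$. Suppose that the conditional moments of $P_S^\perp\xi$ given $(Y,P_S\xi)$ were Gaussian up to order $k^*$. Then every entry of that tensor involving a direction of $U\cap S^\perp$ would have conditional mean zero. This would give $S_{i+1}'\subseteq S$, a contradiction. So the law has leap at most $k^*$.
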